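# On the Memory Needed for Noisy Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\mathsf{OR}$ of $K$ bits can be computed from $O(K)$ queries whose answers are flipped with a fixed probability $p$. We ask how much memory this takes, measured by the number of states of a randomized machine. Without noise, one state is enough. With noise, we show that error probability $\delta$ with $T$ expected queries takes
$$\Theta\left(\frac{pK}{1-2p}\log\left(\frac1\delta+\frac{pK^2}{(1-2p)^2T}\right)\right)$$
states, with universal constants and under mild conditions on $K$ and $T$. For fixed $p$ and $\delta$, a linear number of queries therefore forces $\Omega(K\log K)$ states, and a linear number of states forces $\Omega(K^2)$ queries. When the query budget is imposed on each bit, we also find the exact leading constant. The lower bounds extend to every function and rest on a perturbation inequality for non-reversible Markov chains.

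## 1. Introduction

In the model of Feige et al. (1994), an algorithm reads its input through a binary symmetric channel $\mathsf{BSC}(p)$. Zhu et al. (2023) determined, up to universal constants, the expected number of adaptive queries needed for $\mathsf{OR}$, $\mathsf{MAX}$, $\mathsf{SEARCH}$ and $\mathsf{SORT}$. Their algorithm for $\mathsf{OR}$ keeps a list of surviving bits and a posterior probability. The model does not charge for this storage.

Without noise, $\mathsf{OR}$ needs no storage. Query a uniformly random bit and output 1 if it equals 1. Otherwise, output 0 with probability $\delta/K$ and repeat with the remaining probability. This errs with probability at most $\delta$ and makes at most $K/\delta$ queries in expectation. Once there is noise, two questions arise:

- How many memory states are needed to compute $\mathsf{OR}$?
- Can one algorithm be optimal in both memory and queries?

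We answer both, the second in the negative. Table 1 gives the results for fixed $p$ and $\delta$. Throughout, logarithms are natural, $0<p<1/2$, $q=1-p$, and
$$\kappa=\frac{1-2p}{p},\qquad \lambda=\log\frac qp,\qquad \Lambda=\kappa+\lambda,\qquad \chi=\frac{(1-2p)^2}{pq}.$$

| Problem | Expected queries | Number of states |
|---|---|---|
| $\mathsf{OR}$ | unlimited | $\Theta(K)$ (Thm 3.1) |
| $\mathsf{OR}$ | $T$ in total, $CK\le T\le K^2$ | $\Theta(K\log(2K^2/T))$ (Thm 3.1) |
| $\mathsf{OR}$ | $\tau$ per bit, $\log^4K\le\tau\le K$ | $\frac K\Lambda\log\frac K\tau+O(K\log\log K)$ (Thm 3.2) |
| Fractional block sensitivity $F$ | $F^{2-\Omega(1)}$ in total | $\Omega(F\log F)$ (Thm 2.1) |
| $\mathsf{MAX}$ | unlimited | $\Omega(K\log K)$ (Thm 4.1) |

*Table 1: Memory bounds for fixed $p$ and $\delta\le1/4$. The constant $C$ depends on $p$ and $\delta$.*

Non-adaptive algorithms for $\mathsf{OR}$ need $\Omega(K\log K)$ queries. Adaptivity removes the logarithm from the query count, but any algorithm that removes it needs $\Omega(K\log K)$ states.

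The lower bound has two steps. First, a machine with $M$ states has a total sensitivity of about $\Lambda M$ to divide among the bits. Flipping a typical bit therefore raises the expected number of visits to each state by a factor of at most roughly $e^{\Lambda M/K}$. Second, a martingale argument shows that if these factors are small, the machine needs nearly $K^2$ queries.

### 1.1 Related Work

**Noisy queries.** Zhu et al. (2024) found the leading constant of the expected query complexity of $\mathsf{OR}$ and $\mathsf{MAX}$. Reischuk and Schmeltz (1991) and Gács and Gál (1994) showed that sensitivity $s$ forces $\Omega(s\log s)$ non-adaptive queries or noisy gates. Gu, Li and Xu (2026) proved an adaptive analogue with total influence in place of sensitivity. These works do not bound memory.

**Testing with finite memory.** Our notion of memory comes from Hellman and Cover (1970), who solved binary hypothesis testing with randomized counters. Applied to two inputs of $\mathsf{OR}$, their bound gives $\Omega(\log(1/\delta)/\lambda)$ states, with no growth in $K$. Composite and adversarial variants were studied by Lakshmanan and Chandrasekaran (1979) and by Managoli and Prabhakaran (2026).

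The closest work is that of Berg, Ordentlich and Shayevitz (2022). They show that testing uniformity on $n$ symbols at constant distance takes between $\Omega(n)$ and $O(n\log n)$ states, and they leave the trade-off with samples open. Our algorithms, like theirs, run a sequence of small tests. Their lower bound picks an alternative from a linear subspace, which is not possible with the discrete inputs of $\mathsf{OR}$. Their survey (Berg et al., 2023) reports no nontrivial problem whose sample–memory curve is completely known. Streaming bounds for finding a biased coordinate (Shamir, 2014) concern samples that the algorithm does not choose.

**Perturbation of Markov chains.** If every transition probability of an $n$-state chain changes by a bounded factor, then every stationary probability changes by a factor $e^{O(n)}$ (O'Cinneide, 1993). Lemma A.1 divides this exponent among the individual transitions, with weights that do not depend on the perturbation. The bound on the total weight is a directed form of Foster's theorem (Foster, 1949). The proof uses the standard equilibrium potentials of a Markov chain; see Gaudillière and Landim (2014) for the non-reversible theory.

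### 1.2 Problem Definition and Preliminaries

Let $f$ be defined on a subset of $\{0,1\}^d$. For comparison problems, the bits are the outcomes of all pairwise comparisons. On input $x$, a query to $i$ returns $x_i$, flipped independently with probability $p$.

An *$M$-state machine* begins in a fixed state. In state $s$ it draws an index $i$ from a distribution $\pi_s$, queries it, and receives an answer $y$. It then either moves to a state or halts with an output, according to a distribution that depends only on $(s,i,y)$. It has no clock and must halt almost surely. Outputs are not counted as states. The update may use the index $i$ for free, so even a lower bound of $\Omega(K)$ states needs an argument.

The *error* of a machine is its largest error probability over all inputs. Its *cost* $T$ is its largest expected number of queries. Its *load* $\tau$ is the largest expected number of queries to a single bit, over all bits and inputs. We assume $0<\delta\le1/4$ throughout.

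Fix an input $z$ and write $D_x=\{i:x_i\ne z_i\}$. Let $\mu$ be a distribution on inputs $x$ with $f(x)\ne f(z)$. We call $(z,\mu)$ *$F$-spread* if $\mu(i\in D_x)\le1/F$ for every $i$. The largest possible $F$ is the fractional block sensitivity of $f$ (see Tal, 2013). For $\mathsf{OR}$, take $z=0$ and $\mu$ uniform on the unit vectors, which gives $F=K$.

## 2. Computing a General Function

**Theorem 2.1.** *Let $(z,\mu)$ be $F$-spread for $f$. Suppose an $M$-state machine computes $f$ with error at most $\delta$, cost $T$ and load $\tau$. Put $m=\Lambda(M+1)/F$. Then*
$$e^m\ge\Big(\frac{1-\delta}{\delta}\Big)^2\qquad\text{and}\qquad T\ge\frac{F^2e^{-2m}}{64\chi\delta^3(m+1)^2}.\tag{1}$$
*If $|D_x|=1$ on the support of $\mu$, then also*
$$\tau\ge\frac{Fe^{-m}}{16\chi\delta^2(m+1)^2}.\tag{2}$$

The proof uses Lemma A.1, which is stated and proved in Appendix A.

*Proof.* Discard the unreachable states. Since $0<p<1$, reachability does not depend on the input. Say that the machine *rejects* if it outputs $f(z)$ and *accepts* otherwise.

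Form a directed multigraph whose vertices are the states together with $\mathrm{acc}$ and $\mathrm{rej}$. Each possible step $(s,i,y,t)$ gives a *query edge* $e$ from $e^-=s$ to $e^+=t$, with label $i(e)=i$. Add return edges from $\mathrm{acc}$ and $\mathrm{rej}$ to the initial state. The graph is strongly connected, because the machine halts and both outcomes are possible.

On input $x$, let $P_x(e)$ be the probability of taking $e$ from $e^-$, and let $G_x(v)$ be the expected number of visits to $v$ in one run. A run followed by its return edge is a closed walk. Hence $J_x(e)=G_x(e^-)P_x(e)$ is a *circulation*: inflow equals outflow at every vertex.

**Step 1: few states imply similar visit counts.** Apply Lemma A.1 with root $\partial=\mathrm{rej}$ and
$$w=J_z,\qquad r_e=\frac{P_x(e)}{P_z(e)},\qquad u(v)=\frac{G_x(v)}{G_z(v)}\cdot\frac{G_z(\mathrm{rej})}{G_x(\mathrm{rej})}.$$
The lemma gives weights $a_e,b_e\ge0$ that do not depend on $x$, and each family sums to at most $M+1$. We have $r_e=1$ unless $e$ is a query edge with $i(e)\in D_x$. In that case $r_e$ is $1+\kappa$ or $e^{-\lambda}$. Therefore $\max u\le e^{\beta(x)}$, where
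$$\beta(x)=\sum_{e:\,i(e)\in D_x}(\kappa a_e+\lambda b_e),\qquad \mathbb E_\mu\beta\le m.$$
For $x$ in the support of $\mu$ we have $G_x(\mathrm{rej})\le\delta$, while $G_z(\mathrm{rej})\ge1-\delta$. Thus
$$\frac{G_x(v)}{G_z(v)}\le\frac{\delta}{1-\delta}\,e^{\beta(x)}\qquad\text{for every vertex }v.\tag{3}$$
At $v=\mathrm{acc}$ the left side is at least $(1-\delta)/\delta$. Choosing $x$ with $\beta(x)\le m$ proves the first part of (1).

Let $\mathcal G$ be the set of $x$ in the support with $\beta(x)\le m+1$. Markov's inequality gives $\mu(\mathcal G)\ge1/(m+1)$. By (3),
$$G_x\le UG_z\quad\text{for }x\in\mathcal G,\qquad\text{where }U=4\delta e^m.$$

**Step 2: similar visit counts imply many queries.** From now on, sums over edges include only query edges. Let $h(v)$ be the probability of accepting from $v$ on input $z$, with $h(\mathrm{acc})=1$ and $h(\mathrm{rej})=0$. Put $\Delta_e=h(e^+)-h(e^-)$.

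On input $z$, the values of $h$ along a run form a bounded martingale, whose final value has variance at most $\delta$. Hence
$$\sum_{e:\,e^-=s}P_z(e)\Delta_e=0\quad\text{for every state }s,\qquad \sum_eJ_z(e)\Delta_e^2\le\delta.\tag{4}$$
On input $x$, the increments telescope:
$$\sum_eJ_x(e)\Delta_e=G_x(\mathrm{acc})-G_z(\mathrm{acc})\ge\frac12.$$
Subtracting the first identity of (4), weighted by $G_x(s)$, gives
$$\frac12\le\sum_{e:\,i(e)\in D_x}G_x(e^-)\big(P_x(e)-P_z(e)\big)\Delta_e.$$
For each state $s$, the sum of $(P_x(e)-P_z(e))^2/P_z(e)$ over its outgoing edges equals $\chi\,\pi_s(D_x)$. By Cauchy–Schwarz, $\frac12\le\sqrt{\chi X(x)Y(x)}$, where
$$X(x)=\sum_s\frac{G_x(s)^2}{G_z(s)}\pi_s(D_x),\qquad Y(x)=\sum_{e:\,i(e)\in D_x}J_z(e)\Delta_e^2.$$
The spread condition and (4) give $\mathbb E_\mu Y\le\delta/F$. Integrating over $\mathcal G$ and using Cauchy–Schwarz again,
$$\frac1{4(m+1)^2}\le\frac{\chi\delta}{F}\,\mathbb E_\mu[X\mathbf 1_{\mathcal G}].\tag{5}$$

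On $\mathcal G$ we have $X(x)\le U^2\sum_sG_z(s)\pi_s(D_x)$. The $\mu$-mean of the right side is at most $U^2T/F$. Substituting in (5) proves the second part of (1).

On $\mathcal G$ we also have $X(x)\le U\sum_sG_x(s)\pi_s(D_x)\le U\tau|D_x|$. Substituting in (5) proves (2). ∎

**Remark 2.2.** Fix $p$ and $\varepsilon>0$. By (1), a machine with cost at most $F^{2-\varepsilon}$ has $\Omega(F\log F)$ states. The $s\log s$ bound of Reischuk and Schmeltz is false for adaptive queries, as $\mathsf{OR}$ shows. It does hold for the memory of adaptive algorithms that make at most $s^{2-\varepsilon}$ queries.

## 3. Computing the $\mathsf{OR}$ Function

Both upper bounds use the following scheme. They differ in how the counter moves.

> **Algorithm 1: Block scan.**
> 1. Cover the bits by $n=\lceil K/g\rceil$ blocks of exactly $g$ bits, with each bit in at most two blocks.
> 2. For each block in turn, start a counter at 0. Update it using queries inside the block until it leaves a fixed interval.
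> 3. If it leaves at the top, output 1. If it leaves at the bottom, go to the next block.
> 4. If no block remains, output 0.

A state consists of the block number and the counter value.

### 3.1 Total Query Budget

**Theorem 3.1.** *Let $K\ge\kappa$ and $T\ge72K\log(1/\delta)/(1-2p)^2$. The least number of states of a machine that computes $\mathsf{OR}$ with error at most $\delta$ and cost at most $T$ is*
$$\Theta\left(\frac K\kappa\log\Big(\frac1\delta+\frac{K^2}{\chi T}\Big)\right),$$
*where the implied constants are universal.*

The proof is in Appendix B.

**Remark.** The threshold on $T$ has the same order as the query bound of Feige et al. Zhu et al. (2023) showed that this many queries are necessary, up to a constant factor, if $p$ or $\delta$ is bounded away from 0. In those cases the theorem covers all feasible budgets up to a constant factor. The condition $K\ge\kappa$ holds whenever one pass over the input has at least one wrong answer in expectation.

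For large $T$ the construction has a single block, and its queries are independent and uniform. So when queries are unlimited, choosing them adaptively saves at most a constant factor in states.

### 3.2 Per-bit Query Budget

**Theorem 3.2.** *Fix $p$ and $c>0$. Let $\log^4K\le\tau\le K$ and $K^{-c}\le\delta\le1/4$. As $K\to\infty$, the least number of states of a machine that computes $\mathsf{OR}$ with error at most $\delta$ and load at most $\tau$ is*
$$\frac{K\log\big(K/(\tau\delta^2)\big)}{\frac{1-2p}{p}+\log\frac{1-p}{p}}+O(K\log\log K).$$

The proof is in Appendix C. The two terms of the denominator come from two kinds of query. To move the counter up, the machine queries a *random* bit of the block. To move it down, it queries a *prescribed* bit. A single 1 then changes the log-odds of crossing $g$ levels by about $\kappa$ through the first kind, and by $\lambda$ through the second.

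**Remark.** A sequential probability ratio test on each bit, with thresholds $\delta$ and $K/\delta$, uses about $K\log(K/\delta^2)/\lambda$ states. Already at $\tau=\log^4K$, this exceeds the optimum by the factor $\Lambda/\lambda>2$, which is unbounded as $p\to0$.

For a total budget $T=K\tau$ in the same range, (1) and Theorem 3.2 place the optimum between
$$\frac K{2\Lambda}\log\frac{K^2}{T\delta^3}\qquad\text{and}\qquad\frac K\Lambda\log\frac{K^2}{T\delta^2},$$
up to $O(K\log\log K)$. These differ by a factor of at most 2, which we have not closed.

## 4. Computing the $\mathsf{MAX}$ Function

For $\mathsf{OR}$, extra queries can remove the factor $\log K$ from the memory. For $\mathsf{MAX}$ they cannot.

**Theorem 4.1.** *Every $M$-state machine that finds the largest of $K\ge2$ elements from noisy comparisons with error at most $\delta$ satisfies*
$$M+1\ge\frac{K-1}{\Lambda}\left(\log\frac{(K-1)(1-\delta)^2}{\delta^2}-\lambda\right).$$

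*Proof.* We use the instances of Zhu et al. (2023). Let $z$ be the increasing order, and let $\mu$ be uniform on the $K-1$ orders obtained by moving one element $j<K$ to the top. This move changes exactly the comparisons $(j,k)$ with $k>j$. These sets are disjoint, so $(z,\mu)$ is $(K-1)$-spread.

Let $\epsilon_x$ be the probability of outputting $\mathsf{MAX}(x)$ on input $z$. These outputs are distinct and wrong for $z$, so $\mathbb E_\mu\epsilon_x\le\delta/(K-1)$. The probability of any single step is at most $e^\lambda$ times larger on $x$ than on $z$. Together with (3), this gives
$$1-\delta\le e^\lambda\cdot\frac{\delta}{1-\delta}e^{\beta(x)}\cdot\epsilon_x.$$
Take logarithms and average over $\mu$. Jensen's inequality and $\mathbb E_\mu\beta\le\Lambda(M+1)/(K-1)$ give the claim. ∎

**Remark.** The same proof applies to a machine that must report the position of the 1 in an input of weight at most one, or report that there is none. For fixed $p$ and $\delta$ and unlimited queries, locating a 1 thus needs $\Omega(K\log K)$ states, while detecting it needs only $O(K)$.

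## 5. Conclusions and Future Work

We determined the trade-off between queries and memory for noisy $\mathsf{OR}$ up to universal constants, and found its leading constant under a per-bit budget. We expect the same constant under a total budget. For $\mathsf{MAX}$ with fixed $p$ and $\delta$, storing a champion, a challenger and a counter takes $O(K^2\log K)$ states. The gap between this and Theorem 4.1 remains open.

## Appendix A. A Perturbation Lemma

Write $t_+=\max(t,0)$.

**Lemma A.1.** *Let $w$ be a positive circulation on a finite, strongly connected directed multigraph with vertex set $V\cup\{\partial\}$, where $\partial\notin V$. Loops are allowed. There are weights $a_e,b_e\ge0$ with*
$$\sum_ea_e\le|V|,\qquad\sum_eb_e=|V|$$
*and the following property. If $r$ is positive on the edges, $u$ is positive on the vertices, $u(\partial)=1$, and $w_er_eu(e^-)$ is a circulation, then*
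$$\log\max_vu(v)\le\sum_ea_e(r_e-1)_++\sum_eb_e\Big(\log\frac1{r_e}\Big)_+.$$

*Proof.* **The weights.** Consider the random walk that picks each outgoing edge with probability proportional to $w_e$ and stops at $\partial$. For $\phi:V\to\mathbb R$, extended by $\phi(\partial)=0$, define
$$(L\phi)(s)=\sum_{e:\,e^-=s}w_e\big(\phi(s)-\phi(e^+)\big),\qquad s\in V.$$
The walk stops almost surely, so $L$ has an inverse $\Gamma$. The entry $\Gamma(s,t)$ is the expected number of visits to $t$ from $s$, divided by the outflow of $t$. Set $\Gamma(s,t)=0$ if either argument is $\partial$.

For $t\in V$, let $\eta(s,t)$ be the probability that the walk from $s$ visits $t$, counting time zero. The strong Markov property gives
$$\Gamma(s,t)=\eta(s,t)\Gamma(t,t),\qquad\Gamma(s,v)\ge\eta(s,t)\Gamma(t,v).$$
Since $w$ is a circulation, $L^{\mathsf T}$ is the matrix obtained by reversing all edges. The first identity, applied to the reversed graph, gives $\Gamma(t,v)\le\Gamma(t,t)$. Hence
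$$\Gamma(t,v)-\Gamma(s,v)\le\big(1-\eta(s,t)\big)\Gamma(t,v)\le\Gamma(t,t)-\Gamma(s,t).$$
The inequality between the outer terms also holds for $t=\partial$. Define
$$a_e=w_e\big(\Gamma(e^+,e^+)-\Gamma(e^-,e^+)\big),\qquad b_e=w_e\big(\Gamma(e^-,e^-)-\Gamma(e^+,e^-)\big).$$
These are nonnegative, and for every vertex $v$,
$$-b_e\le w_e\big(\Gamma(e^+,v)-\Gamma(e^-,v)\big)\le a_e.\tag{6}$$

**Their sums.** Grouping edges by tail gives $\sum_eb_e=\operatorname{tr}(L\Gamma)=|V|$. Grouping them by head gives $\sum_ea_e=\operatorname{tr}(L^{\mathsf T}\Gamma)=\operatorname{tr}(L^{-1}L^{\mathsf T})$.

Suppose $L^{\mathsf T}\phi=\zeta L\phi$ for a nonzero complex vector $\phi$. Then $\overline{\phi^*L\phi}=\zeta\,\phi^*L\phi$. Since $w$ is a circulation on a connected graph,
$$\operatorname{Re}\phi^*L\phi=\frac12\sum_ew_e|\phi(e^+)-\phi(e^-)|^2>0.$$
So every eigenvalue $\zeta$ of $L^{-1}L^{\mathsf T}$ has modulus 1, and $\sum_ea_e\le|V|$.

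**An inequality for each level set.** Put $u_*=\max u$ and $u_e=u(e^-)$. We may assume $u_*>1$. Fix $\theta\in(1,u_*]$ and let $S=\{v:u(v)\ge\theta\}$, a nonempty subset of $V$.

Let $\psi(s)$ be the probability that the walk from $s$ visits $S$. Then $L\psi$ vanishes outside $S$ and is nonnegative on $S$. It is not identically zero, since $L$ is invertible. Rescale $\psi$ so that $\nu=L\psi$ is a probability vector, and put
$$c_e=w_e\big(\psi(e^+)-\psi(e^-)\big).$$
We use four facts.

1. Since $\psi=\Gamma\nu$, averaging (6) gives $-b_e\le c_e\le a_e$.
2. Since $\psi$ is maximal on $S$, we have $c_e\le0$ whenever $e^-\in S$. Moreover $\sum_{e^-\in S}|c_e|=\nu(S)=1$.
3. The $c_e$ sum to 0 over the edges leaving any vertex of $V\setminus S$. They sum to 0 over all edges, since $w$ is a circulation. So they sum to 1 over the edges leaving $\partial$, and $\sum_{e^-\notin S}u_ec_e=u(\partial)=1$.
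4. Since $w_er_eu_e$ is a circulation, $\sum_er_eu_ec_e=0$.

Facts 2–4 give the identity
$$\theta-1=\sum_{e^-\in S}|c_e|(\theta-r_eu_e)+\sum_{e^-\notin S}(r_e-1)u_ec_e.$$
In the first sum, the terms with $r_e\ge1$ are nonpositive. Bounding all other terms by Fact 1, we obtain $\theta-1\le\Phi(\theta)$, where
$$\Phi(\theta)=\sum_{r_e\ge1}a_e(r_e-1)u_e\mathbf 1\{u_e<\theta\}+\sum_{r_e<1}b_e\big(\min(\theta,u_e)-r_eu_e\big)_+.$$

**Integration.** The function $\Phi$ is nonnegative and nondecreasing on $(0,\infty)$. Hence $(\min(\theta,u_*)-1)_+\le\Phi(\theta)$ for every $\theta>0$. Integrate this against $d\theta/\theta^2$. For $0<\alpha\le\alpha'$,
$$\int_0^\infty\big(\min(\theta,\alpha')-\alpha\big)_+\frac{d\theta}{\theta^2}=\log\frac{\alpha'}\alpha,\qquad\int_\alpha^\infty\alpha\,\frac{d\theta}{\theta^2}=1.$$
The left side integrates to $\log u_*$, and the right side integrates to the claimed bound. ∎

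## Appendix B. Proof for Theorem 3.1

### B.1 Lower Bound

Apply Theorem 2.1 with $F=K$. Since $\delta\le1/4$ and $(m+1)^2\le e^{2m}$, the two parts of (1) give $e^m\ge2/\delta$ and $e^{4m}\ge K^2/(\chi T)$. Therefore
$$e^{5m}\ge e^m+e^{4m}\ge\frac1\delta+\frac{K^2}{\chi T}.$$
Also $\lambda=\log(1+\kappa)\le\kappa$ and $M+1\le2M$, so $m\le4\kappa M/K$. This gives
$$M\ge\frac K{20\kappa}\log\Big(\frac1\delta+\frac{K^2}{\chi T}\Big).$$

### B.2 Upper Bound

Put $\ell=\log(1/\delta)>1$ and run Algorithm 1 with
$$g=\min\left(K,\Big\lfloor\frac{(1-2p)^2T}{72pK\ell}\Big\rfloor\right).$$
The argument of the floor is at least $1/p=\kappa+2$, so $g\ge\max(1,\kappa)$. Let $\varepsilon=\kappa/g\le1$ and $\rho=\sqrt{1+\varepsilon}$. Then $\rho-1\ge\log\rho\ge\varepsilon/3$ and $\rho\le q/p$. Set
$$A=\lceil3\ell/\varepsilon\rceil,\qquad B=\lceil3\log(n/\delta)/\varepsilon\rceil.$$

At each step, query a uniformly random bit of the block. On answer 1, add one to the counter. On answer 0, subtract one with probability $\rho p/q$. The test of the block ends when the counter reaches $-A$ or $B$.

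**Error.** Let $j$ denote the counter value. In an all-zero block, it rises with probability $p$ and falls with probability $\rho p$. So $\rho^j$ is a martingale, and the counter reaches $B$ with probability at most $\rho^{-B}\le\delta/n$.

In a block containing a 1, it rises with probability at least $p+(1-2p)/g=\rho^2p$ and falls with probability at most $\rho p$. So $\rho^{-j}$ is a supermartingale, and the counter reaches $-A$ with probability at most $\rho^{-A}\le\delta$. The error is therefore at most $\delta$ on every input.

**Cost.** In both cases the drift toward the correct end is at least $p\varepsilon/3$. By optional stopping, an all-zero block takes at most $3A/(p\varepsilon)$ expected queries, and any other block takes at most $3B/(p\varepsilon)$. The expected number of nonzero blocks that are started is at most $1/(1-\delta)\le2$.

Since $\log n+\ell\le n\ell$, we have $B\le nA$. Using $n\le2K/g$ and $A\le4\ell/\varepsilon$, the cost is at most
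$$\frac{9nA}{p\varepsilon}\le\frac{72pKg\ell}{(1-2p)^2}\le T.$$

**States.** There are $n(A+B-1)\le16(K/\kappa)\log(n/\delta)$ states. If $g=K$, then $n=1$. Otherwise $g$ is at least half the argument of the floor, and $n\le576\,\ell K^2/(\chi T)$. Since $\ell\le1/\delta$, in both cases
$$\log\frac n\delta=O\left(\log\Big(\frac1\delta+\frac{K^2}{\chi T}\Big)\right).\qquad∎$$

## Appendix C. Proof for Theorem 3.2

In this appendix, implied constants may depend on $p$ and $c$, and $K$ is large.

### C.1 Lower Bound

Put $\ell=\log(K/(\tau\delta^2))=O(\log K)$. Inequality (2) gives $m+2\log(m+1)\ge\ell-O(1)$. Either $m\ge\ell$ or $\log(m+1)=O(\log\log K)$. In both cases $m\ge\ell-O(\log\log K)$, and the bound follows from $M+1=Km/\Lambda$.

### C.2 Upper Bound

Run Algorithm 1 with $g=\lfloor\tau/\log^3K\rfloor\ge\lfloor\log K\rfloor$. Put
$$\sigma=g\log(1+\kappa/g)+\lambda=\Lambda-O(1/\log K),$$
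$$A=g\left\lceil3+\frac1\sigma\log\frac{\log^2K}{\delta}\right\rceil,\qquad B=g\left\lceil1+\frac1\sigma\log\frac{n\log^2K}{\delta}\right\rceil.$$
The counter takes the $N=A+B+1$ values $-A,\dots,B$, and the test ends at $-A-1$ or $B+1$. Note that $N/g=O(\log K)$, so $N/g\le\log^2K$.

Number the bits of the block modulo $g$. At counter value $j$, do one of the following, each with probability $1/2$.

- Query a uniformly random bit of the block. On answer 1, move up with probability 1 if $j\le0$, and with probability $e^{-\sigma/g}$ if $j\ge1$.
- Query bit $j\bmod g$. On answer 0, move down with probability $p/q$.

Let $\alpha_j$ and $\alpha_j'$ be the resulting probabilities of moving up and down. Define $R_{-A-1},\dots,R_B$ by $R_0=1$ and $R_j/R_{j-1}=\alpha_j'/\alpha_j$. By the gambler's ruin formula, for $k<j\le l$, the counter started at $j$ reaches $l$ before $k$ with probability
$$\frac{R_k+\dots+R_{j-1}}{R_k+\dots+R_{l-1}}.\tag{7}$$

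**An all-zero block.** Here $R_j=e^{\sigma j_+/g}$. Apply (7) from 0 to the two ends, keeping only the top $g$ terms of the denominator. The probability of leaving at the top is at most
$$\frac Ng\,e^{-\sigma(B/g-1)}\le\frac\delta n.$$

**A block containing a 1.** Compared with the all-zero block, each $\alpha_j$ is multiplied by at least $1+\kappa/g$, and no $\alpha'_j$ increases. Among any $g$ consecutive levels, some $\alpha_j'$ is multiplied by $e^{-\lambda}$. Hence, for $j\le k$,
$$\frac{R_k}{R_j}\le\exp\left(\sigma\Big(\frac{k_+-j_+}{g}-\Big\lfloor\frac{k-j}{g}\Big\rfloor\Big)\right)\le e^\sigma.\tag{8}$$
In particular, $R_k\le e^\sigma$ for $k\ge0$, and $R_j\ge e^{\sigma(|j|/g-1)}$ for $j<0$. Each of the bottom $g$ terms is thus at least $e^{\sigma(A/g-2)}$. By (7), the probability of leaving at the bottom is at most
$$\frac Ng\,e^{-\sigma(A/g-3)}\le\delta.$$
The error of the machine is therefore at most $\delta$.

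**Load.** In an all-zero block, $R_j$ is nondecreasing and $\alpha_j'=p/2$. By (7), from any level the counter steps down and leaves without returning with probability at least $p/(2N)$.

In any other block, $\alpha_j\ge pe^{-\sigma}/2$. By (7) and (8), the counter steps up and leaves without returning with probability at least $pe^{-2\sigma}/(2N)$.

So each level is visited $O(N)$ times in expectation, on every input. A visit to level $j$ queries bit $i$ with probability $\frac1{2g}+\frac12\mathbf 1\{j\equiv i \pmod g\}$. Each bit lies in at most two blocks, so the load is $O(N^2/g)=O(g\log^2K)$. This is at most $\tau$ for large $K$.

**States.** We have $ng\le K(1+\log^{-3}K)$ and
$$\frac Ng=\frac1\sigma\log\frac n{\delta^2}+O(\log\log K)=\frac1\Lambda\log\frac K{\tau\delta^2}+O(\log\log K).$$
The number of states is $nN=ng\cdot N/g$, which gives the claimed bound. ∎
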